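# Local subproblems that share one unit of mass: global rates of deconvolution with periodic zeros or with none

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimax $L_p$ risk, $1\le p<\infty$, on a bounded interval for deconvolving a Hölder density with unrestricted tails. Fan's cubical method adds up one-dimensional subproblems, one at each location. For regular errors it shows that the global rate is the pointwise rate. We find what replaces this conclusion for two large families of errors.

In the first family, the error density has summable local suprema, and its characteristic function is a regular, polynomially decaying factor times an arbitrary absolutely convergent Fourier series. The local subproblems now compete for the mass of the unknown density. We express the minimax risk through one extremal problem for sequences, up to constants for $p=1$ and up to a power of $\log n$ for $p>1$. For sums of two or more i.i.d. uniform variables, the global rate is polynomially faster than the pointwise rate and has an elbow in $p$. For large $p$ no linear estimator attains it.

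The second family consists of all ordinary smooth errors without zeros that have enough moments (and satisfy the same density condition if $p>2$). Here the deconvolution kernel estimator is optimal up to a factor $\sqrt{\log n}$, and its rate is set by the largest energy of its kernel on a unit interval. This yields a necessary and sufficient condition for the classical rate.

*Key words and phrases.* Cubical lower bound, one-dimensional subproblems, deconvolution, zeros of the characteristic function, elbow effect, minimax risk.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+\varepsilon$. The error $\varepsilon$ is independent of $X$, with known law $F$ and characteristic function $\phi$. Fix $s,B>0$. Write $[g]_s$ for the Hölder constant of order $s-\lceil s\rceil+1$ of $g^{(\lceil s\rceil-1)}$. The density $f$ of $X$ belongs to the class $\mathcal F$ of all densities on the line with $[f]_s\le B$. The global and pointwise risks are

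$$R_p(n)=\inf_{\hat f}\sup_{f\in\mathcal F}\Big(E_f\int_0^1|\hat f-f|^p\Big)^{1/p},\qquad R_{\rm pt}(n)=\inf_{\hat f}\sup_{f\in\mathcal F}E_f|\hat f(0)-f(0)|.$$

By translation invariance, any other bounded interval gives a risk of the same order.

Fan (1989) bounded $R_p$ from below by choosing a one-dimensional subproblem at each location and integrating over locations. Assuming $\phi^{(j)}(t)=O(|t|^{-\beta-j})$ for $j=0,1,2$, he obtained the *classical rate*

$$n^{-s/(2s+2\beta+1)}.\tag{1.1}$$

It is attained if, in addition, $|\phi(t)|\asymp(1+|t|)^{-\beta}$. It is then also the pointwise rate (Carroll and Hall (1988), Fan (1991)), so the subproblems at different locations do not interfere.

What measures the global difficulty for other errors? Our answer starts from the fact that a subproblem uses probability mass in two ways.

1. The perturbation of $f$ must lie under $f$, or the perturbed function is not a density.
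2. Its convolution with $F$ must be covered by the density of $Y$, or the data detect it.

All locations draw on the same unit of mass. When $\phi$ has periodic zeros, the hardest perturbation is a long train of bumps, and the first cost limits how many locations can be hard at once. Section 3 turns this into matching bounds, up to a logarithmic factor, for an arbitrary periodic factor of $\phi$. When $\phi$ is ordinary smooth without zeros and the error has enough moments, only the second cost matters. One covering then serves all locations, and Section 4 finds the resulting rate.

Errors with zeros were studied under $L_2(\mathbb R)$ loss by Hall and Meister (2007) and Meister (2008). Belomestny and Goldenshluger (2021) gave moment conditions on $f$ under which the classical rate survives. The closest work is Goldenshluger and Kim (2021). For a sum of $m$ uniform errors they prove the pointwise lower bound $n^{-s/(2ms+2m+1)}$ on $\mathcal F$, and attain it under the extra condition $f(x)\le C/|x|$. They leave global losses for further study. We show that their rate is the exact global rate on all of $\mathcal F$ below a critical value of $p$, and that it fails above that value.

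For errors without zeros, the lower bounds known to us restrict the derivatives of $\phi$; see Fan (1991), Lounici and Nickl (2011) and Lepski and Willer (2017). Section 4 needs only a moment condition.

We use the duality between hardest subproblems and linear estimators (Donoho and Liu (1991), Juditsky and Nemirovski (2009)). We also use pointwise selection to control an $L_p$ risk, as in Lepski, Mammen and Spokoiny (1997). Elbows caused by the mass constraint are known for direct observations with loss on the whole line (Juditsky and Lambert-Lacroix (2004)). The elbow found here occurs for a Hölder class on a bounded interval.

We do not treat nonperiodic zeros, and the logarithmic gaps stated below remain open.

Section 2 gives the lower bound. Sections 3 and 4 treat the two families of errors. The remaining proofs are in Section 5.

## 2 A local lower bound with limited mass

Constants, including those in $\lesssim$ and $\asymp$, depend only on $F,s,B,p$ and on fixed auxiliary functions. Put $\hat g(t)=\int e^{itx}g(x)\,dx$ for a kernel $g$, and $I_k=[k,k+1)$. Define

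$$\|g\|_{2,1}=\sum_k\|g\|_{L_2(I_k)},\qquad \|g\|_{\infty,1}=\sum_k\|g\|_{L_\infty(I_k)}.$$

By the Cauchy–Schwarz inequality, $\|g\|_{2,1}\lesssim\|(1+|y|)g\|_2$. Fix an even smooth function $0\le w\le1$ that is supported in $(-1,1)$ and equals 1 on $[-\frac12,\frac12]$.

The members of $\mathcal F$ are uniformly bounded (Tsybakov (2009), Section 1.2). We also use the elementary implication

$$\|g^{(j)}\|_\infty\le AT^{j-s}\ \text{ for }0\le j\le\lceil s\rceil\quad\Longrightarrow\quad[g]_s\le2A.\tag{2.1}$$

The following is Fan's argument, stated for a prior that need not live on a cube. Here $\chi^2(g,g')=\int(g-g')^2/g'$.

**Theorem 1.** *Let $\Theta$ be a finite set with counting measure or a Euclidean space with Lebesgue measure. Let $\pi$ be a probability density on $\Theta$, with $f_\theta\in\mathcal F$ whenever $\pi(\theta)>0$. Let $S\subset[0,1]$ be measurable. Suppose that for each $x\in S$ there is a measure-preserving bijection $\sigma=\sigma_x$ of $\Theta$ such that*

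$$\int\min\{\pi(\theta),\pi(\sigma\theta)\}\,d\theta\ge\tfrac12,$$

*and such that, wherever this minimum is positive,*

$$|f_{\sigma\theta}(x)-f_\theta(x)|\ge2\Delta,\qquad\chi^2(f_{\sigma\theta}*F,f_\theta*F)\le1/n.$$

*Then $R_p(n)^p\ge|S|\Delta^p/(8e)$. If $0\in S$, then also $R_{\rm pt}(n)\ge\Delta/(8e)$.*

**Proof.** Fix $x\in S$ and an estimator, and let $r(\theta)=E_\theta|\hat f(x)-f_\theta(x)|^p$. For a pair as in the statement, the Kullback divergence between the two samples is at most 1. Hence the error probabilities of any test sum to at least $1/(2e)$ (Tsybakov (2009), Lemma 2.6). It follows that $r(\theta)+r(\sigma\theta)\ge\Delta^p/(2e)$, and

$$\int\pi r=\tfrac12\int\{\pi(\theta)r(\theta)+\pi(\sigma\theta)r(\sigma\theta)\}\,d\theta\ge\Delta^p/(8e).$$

Integrate over $x\in S$, or take $x=0$ and $p=1$. ∎

The next lemma says that the covering mass may be placed anywhere, whatever the error law.

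**Lemma 1.** *There is $c_0>0$ with the following property. For each probability vector $(u_k)_{k\in\mathbb Z}$ and each $0\le\varrho\le\frac12$, there is $f^\circ\ge0$ with $\int f^\circ=1-\varrho$, $[f^\circ]_s\le B/2$, and $f^\circ*F\ge c_0u_k$ on $I_k$.*

Suppose that $g,g'\ge0$ have integral $\varrho$ and seminorm at most $B/2$. Then $f^\circ+g$ and $f^\circ+g'$ lie in $\mathcal F$. The $\chi^2$ distance between their convolutions with $F$ is at most

$$c_0^{-1}\sum_ku_k^{-1}\int_{I_k}\{(g-g')*F\}^2.\tag{2.2}$$

**Remark 2.1.** Fan takes one fixed, heavy-tailed base density. Here both $f^\circ$ and the envelope of the perturbation depend on $n$ and on the subproblem. This is how the two costs of Section 1 enter the bound.

We shall use the following condition.

**(D)** The error has a density $f_\varepsilon$ with $\|f_\varepsilon\|_{\infty,1}<\infty$.

Under (D), the density $f_Y=f*F$ satisfies $\|f_Y\|_{\infty,1}\le2\|f_\varepsilon\|_{\infty,1}$. Hence, for any function $W$,

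$$E_fW(x-Y)^2\lesssim\sup_y\int_y^{y+1}W^2.\tag{2.3}$$

## 3 Errors with periodic zeros

### 3.1 The minimax risk

**(P)** For $t\ne0$ we have $\phi(t)=\psi(t)\sum_ka_ke^{ikt}$, where $a=(a_k)$ is a real summable sequence. On $t\neq0$ the function $\psi$ is continuously differentiable, has no zeros, and satisfies $\psi(-t)=\overline{\psi(t)}$. For some $\beta>0$ and all $|t|\ge1$, $|\psi(t)|\asymp|t|^{-\beta}$ and $|\psi'(t)|\lesssim|t|^{-\beta}$.

Nothing is assumed about the number or the order of the zeros of the periodic factor. Conditions (P) and (D) hold for sums of independent uniform variables with integer widths. They also hold for any integer-valued variable plus an independent uniform $[0,1]$, Laplace or exponential variable.

The local subproblem is described by

$$\gamma(M)=\inf\{\|a*h\|_1:\ h\in\ell_1(\mathbb Z)\text{ real},\ h_0=1,\ \|h\|_1\le M\},\qquad M\ge1.$$

It measures how nearly invisible a train of bumps with heights $h_k$ can be when its total size is $M$. The function $\gamma$ is convex and nonincreasing. It satisfies $\gamma(M)\ge(2-M)\gamma(1)$, so it is continuous. Define

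$$\rho_p(n)=\sup\big\{\mu^{-1/p}T^{-s}:\ 1\le\mu\le T,\ \ n\gamma(\mu T^s)^2\le T^{2s+2\beta+1}\big\}.\tag{3.1}$$

Let $\rho_p^+(n)$ be the same supremum with $T^{2s+2\beta+1}$ replaced by $T^{2s+2\beta+1}\log(e\mu)$.

**Theorem 2.** *Assume (P) and (D). For $1\le p<\infty$ and $n\ge2$,*

$$\rho_p(n)\lesssim R_p(n)\lesssim\rho_p^+(n)\lesssim(\log n)^{s/(2s+2\beta+1)}\rho_p(n).$$

*For $p=1$ we have $\rho_1^+=\rho_1$, and the supremum is attained at $\mu=1$. Moreover, $R_{\rm pt}(n)\asymp\rho_\infty(n)$.*

**Remark 3.1.** In (3.1), the bumps have width $1/T$ and height $T^{-s}$. The mass of $f$ is concentrated above a fraction $1/\mu$ of the locations. Each of these locations can then afford a train of size $\mu T^s$. The pointwise problem gives all the mass to one location, so that $\mu=T$. The $L_1$ problem shares it equally, so that $\mu=1$.

Let $\delta$ be the unit sequence at 0.

**Lemma 2.** *(i) If $\gamma(M)>0$, there is a real sequence $b$ with $\|b\|_\infty\le1/\gamma(M)$ and $\|a*b-\delta\|_\infty\le1/M$.*

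*(ii) Suppose that $\sum a_ke^{ikt}$ is a trigonometric polynomial whose real zeros have largest multiplicity $m\ge1$. Then $\gamma(M)\asymp M^{1-m}$.*

**Corollary 1.** *Assume (P) and (D), and fix $p<\infty$. Then $R_p(n)$ is of the order (1.1) if and only if $a*b=\delta$ for some bounded sequence $b$.*

### 3.2 The elbow

**Corollary 2.** *Assume (P), (D) and the hypothesis of Lemma 2(ii) with $m\ge2$. Put*

$$D=2ms+2\beta+1,\qquad p^*=\frac{D}{(2m-2)s}.$$

*Then $R_{\rm pt}(n)\asymp n^{-s/(D+2m-2)}$. For $1\le p<p^*$ we have $R_p(n)\asymp n^{-s/D}$. For $p^*\le p<\infty$,*

$$n^{-\frac{s+1/p}{D+2m-2}}\lesssim R_p(n)\lesssim\Big(\frac{\log n}{n}\Big)^{\frac{s+1/p}{D+2m-2}}.$$

The table lists some exponents of $1/n$. The third column ignores the logarithm.

| error | $p<p^*$ | $p\ge p^*$ | pointwise |
|---|---|---|---|
| triangular | $\frac{s}{4s+5}$ | $\frac{s+1/p}{4s+7}$ | $\frac{s}{4s+7}$ |
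| sum of $m\ge2$ i.i.d. uniforms | $\frac{s}{2ms+2m+1}$ | $\frac{s+1/p}{2ms+4m-1}$ | $\frac{s}{2ms+4m-1}$ |
| Binomial$(m,\frac12)$ + Laplace, $m\ge2$ | $\frac{s}{2ms+5}$ | $\frac{s+1/p}{2ms+2m+3}$ | $\frac{s}{2ms+2m+3}$ |

For every finite $p$, the global rate is polynomially faster than the pointwise rate. The hardest pointwise subproblems therefore cannot all be present at once.

Call an estimator *linear* if $\hat f(x)=n^{-1}\sum_iW(x,Y_i)$ for a nonrandom function $W$. Kernel and ridge estimators with nonrandom tuning parameters are linear.

**Theorem 3.** *In the setting of Corollary 2, let $2\le p<\infty$. Every linear estimator has maximal $L_p$ risk at least*

$$c\,n^{-(s+1/p)/(D+2m-2+2/p)}.$$

*This is polynomially larger than $R_p(n)$ when $p>p^*-1/(m-1)$.*

**Remark 3.2.** For triangular errors and squared loss, Theorem 3 shows that all linear estimators are suboptimal when $s>5/2$. This happens although the smoothness is homogeneous. A good estimator has to adapt to the mass that $f$ places near $x+\mathbb Z$.

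## 4 Errors without zeros

**(Z)** For some $\beta>0$, $|\phi(t)|\asymp(1+|t|)^{-\beta}$ on the whole line. The function $\phi$ is continuously differentiable, and $|\phi'(t)/\phi(t)|\lesssim(1+|t|)^\kappa$ for some $0\le\kappa<s$.

The second part of (Z) follows from a moment condition.

**Lemma 3.** *If $|\phi(t)|\asymp(1+|t|)^{-\beta}$ and $E|\varepsilon|^q<\infty$ for some $q\ge1$ with $q>\beta/s$, then (Z) holds with $\kappa=\beta/q$.*

Define $L_T$ by $\hat L_T(t)=w(t/T)/\phi(t)$. The kernel estimator of Stefanski and Carroll (1990) is $n^{-1}\sum_iL_T(x-Y_i)$. Put

$$V(T)=\sup_y\int_y^{y+1}L_T^2,\qquad N(T)=T^{2\beta+1}/V(T).$$

The total energy $\int L_T^2\asymp T^{2\beta+1}$ depends only on $|\phi|$. The local energy $V$ also depends on the phase of $\phi$. We show in Section 5 that $V$ is continuous and that

$$V(T)\gtrsim T,\qquad 1\lesssim N(T)\lesssim T^\kappa\qquad(T\ge1).\tag{4.1}$$

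**Theorem 4.** *Assume (Z), and also (D) if $p>2$. For large $n$, let $T_n\ge1$ be any solution of $T^{2s}V(T)=n$. Then, for $1\le p<\infty$,*

$$\frac{T_n^{-s}}{\sqrt{\log(e+N(T_n))}}\lesssim R_p(n)\lesssim T_n^{-s}.$$

*The kernel estimator with $T=T_n$ attains the upper bound. Under (Z) and (D), $R_{\rm pt}(n)\asymp T_n^{-s}$.*

**Corollary 3.** *Under the assumptions of Theorem 4, $R_p(n)$ is of the order (1.1) if and only if $\liminf_{T\to\infty}V(T)/T^{2\beta+1}>0$.*

**Remark 4.1.** The direction used at $x$ is $L_T*\{L_T(x-\cdot)1_J\}$, up to a fixed low-frequency correction, for one interval $J$ common to all $x$. These directions can overlap heavily, so we replace the cube by a truncated Gaussian prior. The truncation level $\sqrt{\log N}$ is suggested by estimates of Gluskin (1989) for intersections of slabs.

**Remark 4.2.** The condition in Corollary 3 can fail. Let $0<\nu<\min\{s,(2\beta-1)/3\}$. Section 5 constructs an error satisfying (Z) and (D) for which $V(T)\asymp T^{2\beta+1-\nu}$. Its minimax rate is $n^{-s/(2s+2\beta+1-\nu)}$, up to a factor $\sqrt{\log n}$.

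## 5 Proofs

**Proof of Lemma 1.** Choose $y_0$ with $F([y_0,y_0+1])>0$. Take a smooth, compactly supported $\zeta_0\ge0$ that is positive on $[-1,1]$, with $\int\zeta_0\le\frac12$ and $[\zeta_0]_s\le B/4$. Take a density $g_0$ with $[g_0]_s\le B/4$. Then

$$f^\circ=\sum_ku_k\zeta_0(\cdot-k+y_0)+\Big(1-\varrho-\int\zeta_0\Big)g_0$$

has the stated properties. ∎

**Proof of Lemma 2.** (i) By the definition of $\gamma$, every real $h\in\ell_1$ satisfies

$$|h_0|\le\|a*h\|_1/\gamma(M)+\|h\|_1/M.$$

Extend the functional $(a*h,h)\mapsto h_0$ to $\ell_1\times\ell_1$ by the Hahn–Banach theorem. This gives $b,r$ with $\|b\|_\infty\le1/\gamma(M)$, $\|r\|_\infty\le1/M$ and $h_0=(b*a*h+r*h)_0$ for all $h$. Thus $a*b+r=\delta$.

(ii) Let $\tau$ be a zero of multiplicity $m$. The factor $1-e^{i(t-\tau)}$ sends the sequence $e^{-ik\tau}g_k$ to $e^{-ik\tau}(g_k-g_{k-1})$. For $M\ge3$, the sequence $h_k=\cos(k\tau)w(3k/M)$ is admissible, and $\|a*h\|_1\lesssim M^{1-m}$. This gives the upper bound.

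For the lower bound, expand the reciprocal of the polynomial in partial fractions in $e^{it}$. It is an absolutely convergent Fourier series plus finitely many multiples of $(1-e^{i(t-\tau)})^{-j}$, where $\tau$ is a real zero of multiplicity at least $j$. Such a term corresponds to the sequence

$$e^{-ik\tau}\binom{k+j-1}{j-1}1_{\{k\ge0\}}.$$

Multiply each of these sequences by $w(k/M')$, where $M'\ge4m$. Applying the factor $(1-e^{i(t-\tau)})^j$ now gives $\delta$, up to a uniform error $O(1/M')$.

Adding the terms, we obtain $b$ with $\|b\|_\infty\lesssim M'^{\,m-1}$ and $\|a*b-\delta\|_\infty\lesssim1/M'$. Every admissible $h$ therefore satisfies

$$1\le CM'^{\,m-1}\|a*h\|_1+CM/M'.$$

Take $M'$ to be a large multiple of $M$. ∎

**Proof of Theorem 2.**

*Step 1: the lower bound.* Let $1\le\mu\le T$ and $\Gamma>\gamma(\mu T^s)$. Choose $h$ with $h_0=1$, $\|h\|_1\le\mu T^s$ and $\|a*h\|_1\le\Gamma$. After shifting $h$ and dividing by its largest entry in absolute value, we may also assume that $\|h\|_\infty=1$.

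Fix a real Schwartz function $\zeta$ with $\zeta(0)=1$ whose transform has compact support in $\{|t|\ge1\}$. After a dilation we have, for some $0<c'\le\frac12$,

$$\zeta(u)\ge\tfrac34,\qquad\sum_{k\ne0}|\zeta(u-Tk)|\le\tfrac14\qquad(0\le u\le c',\ T\ge1).$$

Choose $C$ so that $\zeta^+(u)=C/(1+u^2)$ dominates $|\zeta|$. For $x_j=j/T$, $0\le j<\lfloor T/\mu\rfloor$, and a small constant $c$, put

$$H_j(x)=cT^{-s}\sum_kh_k\zeta(T(x-x_j-k)),\qquad H_j^+(x)=cT^{-s}\sum_k|h_k|\zeta^+(T(x-x_j-k)).$$

For a vector of signs $\theta$, let $g_\theta=\sum_j(H_j^++\theta_jH_j)\ge0$. The points $x_j+k$ are $1/T$-separated, so (2.1) gives $[g_\theta]_s\lesssim c$. The integral of $g_\theta$ does not depend on $\theta$, and

$$\int g_\theta\lesssim cT^{-s}\cdot\frac T\mu\cdot\frac{\mu T^s}{T}=c.$$

We have $G:=H_0*F=cT^{-s}\sum_k(a*h)_k\,z(\cdot-k)$, where $\hat z(t)=T^{-1}\hat\zeta(t/T)\psi(t)$. By (P) and Parseval's identity, $\|(1+|y|)z\|_2\lesssim T^{-\beta-1/2}$. Hence $\|G\|_{2,1}\lesssim c\Gamma T^{-s-\beta-1/2}$.

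Apply Lemma 1 with $u_k$ proportional to $\|G\|_{L_2(I_{k-1}\cup I_k)}$; if $G=0$, any $u$ will do. Since $H_j*F=G(\cdot-x_j)$, we get, for every $j$,

$$\sum_ku_k^{-1}\int_{I_k}(H_j*F)^2\lesssim c^2\Gamma^2T^{-2s-2\beta-1}.\tag{5.1}$$

On $S_j=[x_j,x_j+c'/T]$ we have $H_j\ge cT^{-s}/2$.

Now let $(\mu,T)$ be admissible in (3.1), and take $\Gamma=2n^{-1/2}T^{s+\beta+1/2}$. Use the uniform prior on the densities $f^\circ+g_\theta$. For $x\in S_j$, let $\sigma_x$ change the sign of $\theta_j$. By (2.2) and (5.1), Theorem 1 applies when $c$ is small. The union of the $S_j$ contains 0 and has measure at least $c'/(2\mu)$. Hence $R_p\gtrsim\mu^{-1/p}T^{-s}$ and $R_{\rm pt}\gtrsim T^{-s}$.

*Step 2: a family of linear estimators.* Fix a smooth kernel $K$, supported in $(-1,1)$, with integral 1 and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Put $K_T=TK(T\cdot)$. Choose $0<t_0\le1$ so that $\phi\ne0$ on $[-t_0,t_0]$. For $T\ge1$, define

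$$\hat Q(t)=\{1-w(t/t_0)\}\hat K(t/T),\qquad\hat\ell=\hat Q/\psi,\qquad\hat L^0=(\hat K_T-\hat Q)/\phi.$$

The function $L^0$ is bounded uniformly in $T$. By (P),

$$\|(1+|y|)\ell\|_2\lesssim T^{\beta+1/2},\qquad\|(1+|y|)\ell'\|_2\lesssim T^{\beta+3/2}.$$

On each $I_k$ we have $\|\ell\|_{L_\infty(I_k)}\lesssim T^{1/2}\|\ell\|_{L_2(I_k)}+T^{-1/2}\|\ell'\|_{L_2(I_k)}$. Thus

$$\|\ell\|_{2,1}\lesssim T^{\beta+1/2},\qquad\|\ell\|_{\infty,1}\lesssim T^{\beta+1}.$$

Given $M$ with $\gamma(M)>0$, take $b$ from Lemma 2(i) and set

$$W=L^0+\sum_kb_k\ell(\cdot-k),\qquad\hat f_{T,M}(x)=n^{-1}\sum_iW(x-Y_i).$$

By (2.3) and the bound $\gamma\le\|a\|_1$,

$$E_fW(x-Y)^2\lesssim T^{2\beta+1}/\gamma(M)^2,\qquad\|W\|_\infty\lesssim T^{\beta+1}/\gamma(M).\tag{5.2}$$

Since $\ell*F=\sum_ka_kQ(\cdot-k)$,

$$E_f\hat f_{T,M}(x)=K_T*f(x)+\sum_k(a*b-\delta)_k\,(Q*f)(x-k).$$

Let $\bar f(x)=\sum_kf(x+k)$; it has integral 1 over each unit interval. The function $K_T-Q$ is bounded by $C/(1+y^2)$, uniformly in $T$. Consequently,

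$$|E_f\hat f_{T,M}(x)-f(x)|\lesssim T^{-s}+\frac1M\Big(1+T\int_{x-1/T}^{x+1/T}\bar f\Big).\tag{5.3}$$

The supremum $\rho_\infty$ is attained at the least $T\ge1$ with $n\gamma(T^{s+1})^2\le T^{2s+2\beta+1}$. If $T=1$, use the estimator 0. Otherwise equality holds, and (5.2) and (5.3) with $M=T^{s+1}$ give $R_{\rm pt}\lesssim\rho_\infty$.

*Step 3: choosing the level at each location.* Let $T(\mu)$ be the least $T\ge1$ such that

$$n\gamma(\mu T^s)^2\le T^{2s+2\beta+1}\log(e\mu).\tag{5.4}$$

It is nonincreasing in $\mu$. Let $\mu_*$ be the least $\mu\ge1$ for which (5.4) holds with $T=\mu$. If $\mu_*=1$, then $\rho_p^+=1$ and the estimator 0 suffices.

Otherwise $T(\mu_*)=\mu_*$. For $\mu\le\mu_*$ we then have $T(\mu)\ge\mu$, with equality in (5.4) at $T=T(\mu)$. Let $L=\lceil\log_2\mu_*\rceil$. For $0\le l\le L$, put

$$\mu_l=\min(2^l,\mu_*),\quad T_l=T(\mu_l),\quad\epsilon_l=T_l^{-s},\quad\lambda_l=\log(e\mu_l),\quad\hat f_l=\hat f_{T_l,\,\mu_lT_l^s}.$$

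The $\epsilon_l$ are nondecreasing, and

$$\epsilon_l^p\le\mu_l(\rho_p^+)^p.\tag{5.5}$$

Write $\xi_l=\hat f_l(x)-E_f\hat f_l(x)$. Equality in (5.4) implies $n\gtrsim T_l\lambda_l$. By (5.2), the variance of $\xi_l$ is $O(\epsilon_l^2/\lambda_l)$, and each of its $n$ summands is $O(\epsilon_l/\lambda_l)$. Bernstein's inequality gives

$$P_f(|\xi_l|>z\epsilon_l)\le2e^{-c_1z\lambda_l},\qquad z\ge1.\tag{5.6}$$

Fix $z_0\ge\max(1,2/c_1)$. At $z=z_0$, the right side is at most $2\mu_l^{-2}$.

Call the level $l$ *good* at $x$ if

$$T_l\int_{x-1/T_l}^{x+1/T_l}\bar f\le2\mu_l.$$

The level $L$ is good everywhere, because $T_L=\mu_L$. Let $l(x)$ be the least $l$ such that all levels $l'\ge l$ are good at $x$. By (5.3), there is $C_1$ such that $|\hat f_l(x)-f(x)|\le C_1\epsilon_l$ whenever $l$ is good at $x$ and $|\xi_l|\le z_0\epsilon_l$.

Our estimator is $\hat f(x)=\hat f_{\hat l}(x)$, where $\hat l$ is the least $l$ such that

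$$|\hat f_l(x)-\hat f_{l'}(x)|\le2C_1\epsilon_{l'}\quad\text{for all }l'>l.$$

If $|\xi_L|>z_0\epsilon_L$, its error is $O(\epsilon_L)+|\xi_L|$. By (5.5) and (5.6), this event contributes $O((\rho_p^+)^p)$ to the $p$th moment of the error.

Otherwise, let $l^\sharp$ be the least $l\ge l(x)$ such that $|\xi_{l'}|\le z_0\epsilon_{l'}$ for all $l'\ge l$. Then $\hat l\le l^\sharp$, and the error is at most $3C_1\epsilon_{l^\sharp}$. Either $l^\sharp=l(x)$, or $|\xi_{l^\sharp-1}|>z_0\epsilon_{l^\sharp-1}$. Using (5.5), (5.6) and $\mu_{l+1}\le2\mu_l$, we obtain

$$E_f|\hat f(x)-f(x)|^p\lesssim(\rho_p^+)^p\Big(\mu_{l(x)}+\sum_l\mu_l^{-1}\Big)\lesssim(\rho_p^+)^p\mu_{l(x)}.\tag{5.7}$$

*Step 4: the mass is spent only once.* We claim that $\int_0^1\mu_{l(x)}\,dx\le13$.

A *bad interval of level $l$* is an interval $[x-1/T_l,x+1/T_l]$ with $x\in[0,1]$ and $l$ not good at $x$. For $l=L-1,\dots,0$ in turn, select a maximal family of bad intervals of level $l$ that are disjoint from each other and from those already selected. The selected intervals lie in $[-1,2]$, and one of level $l$ carries $\bar f$-mass greater than $2\mu_l/T_l$. Hence the sum of $\mu_l/T_l$ over the selected intervals is at most $3/2$.

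If $l(x)\ge1$, the bad interval of level $l(x)-1$ centered at $x$ meets a selected interval of some level $l'\ge l(x)-1$. The radii increase with the level. So $x$ lies within $2/T_{l'}$ of the center of that interval, and $\mu_{l(x)}\le2\mu_{l'}$. The integral is therefore at most $1+8\cdot\frac32$, which proves the claim. With (5.7), it gives $R_p\lesssim\rho_p^+$.

*Step 5: comparing the two suprema.* Let $(\mu,T)$ be admissible for $\rho_p^+$. Since $\gamma$ is nonincreasing, the pair

$$\big(\mu,\ T\{\log(e\mu)\}^{1/(2s+2\beta+1)}\big)$$

is admissible for $\rho_p$. Pairs with $\mu>n$ contribute at most $n^{-s}$, whereas $\rho_p$ is at least a constant times (1.1). This proves the logarithmic bound.

Finally, $\log(e\mu)\le\mu$, so the pair $(1,\mu^{1/s}T)$ is admissible for $\rho_1$. It has the same value $\mu^{-1}T^{-s}$ as $(\mu,T)$. This proves the assertion for $p=1$. ∎

**Proof of Corollaries 1 and 2.** If $a*b=\delta$ with $b$ bounded, then $\gamma\ge1/\|b\|_\infty$. Conversely, if $\inf\gamma>0$, a weak-star limit of the sequences in Lemma 2(i) is a bounded solution of $a*b=\delta$.

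When $\inf\gamma>0$, both $\rho_p$ and $\rho_p^+$ are of the order (1.1), because $\mu^{-1/p}$ absorbs any power of $\log(e\mu)$. When $\gamma(M)\to0$, taking $\mu=1$ shows that $\rho_p$ is of larger order than (1.1). This proves Corollary 1.

In Corollary 2, the constraint in (3.1) is $T^D\mu^{2m-2}\gtrsim n$, up to constants. The choices $\mu=1$ and $\mu=T$ give the lower bounds and the pointwise rate.

For $\rho_p^+$, every admissible pair satisfies

$$\mu^{-1/p}T^{-s}\lesssim n^{-s/D}\mu^{1/p^*-1/p}\{\log(e\mu)\}^{s/D}.$$

If $p<p^*$, this is $O(n^{-s/D})$. If $p\ge p^*$, use this bound for $\mu\le(n/\log n)^{1/(D+2m-2)}$. For larger $\mu$, use $\mu^{-1/p}T^{-s}\le\mu^{-s-1/p}$. ∎

**Proof of Theorem 3.** Let $r$ be the maximal risk of a linear estimator. Define $T$ by $r=c''T^{-s-1/p}$, where $c''$ is a small constant. We may assume $T\ge1$, since otherwise there is nothing to prove.

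Use the construction of Step 1 with $\mu=T$ and $\Gamma=2\gamma(T^{s+1})$. This time take one train at a time, and allow all $0\le j<\lfloor T\rfloor$. The functions $f^\circ+H_j^+\pm H_j$ lie in $\mathcal F$. Put

$$e_j(x)=\int W(x,y)(H_j*F)(y)\,dy.$$

Comparing the biases at these two densities gives $\|e_j-H_j\|_{L_p[0,1]}\le r$. For small $c''$, it follows that $e_j\ge cT^{-s}/4$ on at least half of $S_j$.

Let $f_*\in\mathcal F$ be the function of Lemma 1 with the same $u$ and with $\varrho=0$. Since $\int H_j*F=0$, the Cauchy–Schwarz inequality gives

$$e_j(x)^2\le\operatorname{Var}_{f_*}W(x,Y)\int\frac{(H_j*F)^2}{f_**F}.$$

By (5.1), we conclude that $\operatorname{Var}_{f_*}\hat f(x)\gtrsim T^{2\beta+1}/\{n\gamma(T^{s+1})^2\}$ on a set of measure at least $c'/4$. As $p\ge2$, the same lower bound holds for $r^2$.

By Lemma 2(ii), this means $n\gtrsim T^{D+2m-2+2/p}$, which is the stated bound. The last assertion follows by comparing exponents with Corollary 2. ∎

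**Proof of Lemma 3.** Let $P_t$ be the Taylor polynomial of $\phi$ at $t$ of degree $\lfloor q\rfloor$. The moment condition gives $|\phi(t+u)-P_t(u)|\lesssim|u|^q$. Put $d=(1+|t|)^{-\beta/q}$. Then $|P_t(u)|\lesssim(1+|t|)^{-\beta}$ for $|u|\le d$. All norms on polynomials of fixed degree are equivalent, so

$$|\phi'(t)|=|P_t'(0)|\lesssim d^{-1}(1+|t|)^{-\beta}.\qquad∎$$

**Proof of Theorem 4.** In this proof $\hat K=w$ and $K_T=TK(T\cdot)$, so that $L_T*F=K_T$.

*Step 1: preliminaries and the upper bound.* The map $T\mapsto L_T$ is continuous in $L_2$, so $V$ is continuous. Minkowski's inequality gives

$$V(T)\ge\int_{-1/2}^{1/2}K_T^2\gtrsim T.$$

By (Z) and Parseval's identity,

$$\int L_T^2\asymp T^{2\beta+1},\qquad\int y^2L_T^2\lesssim T^{2\beta+1+2\kappa}.\tag{5.8}$$

Half of the energy therefore lies in an interval of length $O(T^\kappa)$. This proves (4.1). In particular, $T_n\to\infty$ and $T_n\lesssim n$.

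The kernel estimator has bias $O(T^{-s})$. By Fubini's theorem, its variance integrated over $[0,1]$ is at most $V(T)/n$. This settles $p\le2$.

Under (D), inequality (2.3) makes the variance $O(V/n)$ at every point. Also, $L_T=L_T*K_{2T}$ gives $\|L_T\|_\infty\lesssim\sqrt{TV}$. Rosenthal's inequality then bounds the $p$th central moment, for $p>2$, by

$$C(V/n)^{p/2}\{1+(T/n)^{p/2-1}\}.$$

This proves all the upper bounds.

*Step 2: the directions.* Write $T=T_n$, $V=V(T)$ and $N=N(T)$. Put $A=L_T-L_1$. Then $\int A=0$ and $A*F=K_T-K_1$. For large $n$, the largest energy of $A$ on a unit interval is at most $2V$, and $\int_{y_0}^{y_0+1}A^2\ge V/2$ for some $y_0$.

Let $J=[-y_0-1,1-y_0]$. The functions $A(x-\cdot)1_J$, $0\le x\le1$, form a compact subset of $L_2(J)$, and each has squared norm at least $V/2$. Choose a finite-dimensional subspace $\Theta\subset L_2(J)$ such that projection onto $\Theta$ keeps at least half of each squared norm.

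For every real $x$, let $v_x$ be the projection of $V^{-1/2}A(x-\cdot)1_J$. Then $|v_x|\le2$ for all $x$, and $|v_x|\ge\frac12$ on $[0,1]$. For $\theta\in\Theta$, put

$$H_\theta(x)=V^{-1/2}(A*\theta)(x)=\langle\theta,v_x\rangle.$$

This function has integral 0 and spectrum in $[-T,T]$. Below, $z$ runs over $T^{-1}\mathbb Z$. The sampling theorem gives

$$H_\theta(x)=\sum_zH_\theta(z)\Psi(T(x-z)),\qquad\sum_z\langle\theta,v_z\rangle^2=T\|H_\theta\|_2^2\lesssim N|\theta|^2,\tag{5.9}$$

where $\hat\Psi(t)=w(t/2)$.

Define

$$d_z=2+|z+y_0|,\quad\lambda^2=32\log(e+N),\quad\lambda_z^2=16\log(Td_z),\quad r_z=\min(\lambda,\lambda_z|v_z|).$$

We have $|v_z|^2\le V^{-1}\int_JA(z-y)^2\,dy$. Hence (5.8) gives

$$T^{-1}\sum_z|v_z|^2(1+d_z^2T^{-2\kappa})\lesssim N.$$

By the Cauchy–Schwarz inequality and (4.1),

$$T^{-1}\sum_z\lambda_z|v_z|\lesssim(NT^\kappa\log T)^{1/2}\lesssim T^\kappa\sqrt{\log T}.\tag{5.10}$$

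*Step 3: the prior.* Define a convex function $U$ by

$$U(u)=\begin{cases}0,&|u|\le\frac12,\\-4\log\{1-(2|u|-1)^2\},&\frac12<|u|<1,\\\infty,&|u|\ge1.\end{cases}$$

Direct calculation gives $U''e^{-U}\le64$. Omitting the indices with $v_z=0$, set

$$\pi(\theta)\propto\exp\Big\{-\tfrac12|\theta|^2-\sum_zU(\langle\theta,v_z\rangle/r_z)\Big\}.$$

Since $|v_z|/r_z\to0$ as $|z|\to\infty$, only finitely many terms are nonzero on any bounded set.

We claim that there is a constant $0<d\le1$ such that, for every unit vector $v$,

$$\int\min\{\pi(\theta),\pi(\theta+dv)\}\,d\theta\ge\tfrac12.\tag{5.11}$$

By dominated convergence, it suffices to prove this with the sum restricted to an arbitrary finite set of indices. For such a density, integration by parts gives the Fisher information in the direction $v$:

$$\mathcal I(v)=4\int(\partial_v\sqrt\pi)^2=1+\sum_z\frac{\langle v,v_z\rangle^2}{r_z^2}\,E_\pi U''(\langle\theta,v_z\rangle/r_z).$$

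The variable $\langle\theta,v_z\rangle$ has density proportional to

$$e^{-U(t/r_z)}\,e^{-t^2/(2|v_z|^2)}\,q(t).$$

Here $q$ is even and log-concave, because marginals of log-concave functions are log-concave (Prékopa (1973)). In particular, $q$ is nonincreasing in $|t|$. Compare $q$ with $q(r_z/2)$ inside and outside $[-r_z/2,r_z/2]$. With $Z$ standard normal, this gives

$$E_\pi U''(\langle\theta,v_z\rangle/r_z)\le64\,\frac{P(|Z|>r_z/(2|v_z|))}{P(|Z|\le r_z/(2|v_z|))}\lesssim e^{-r_z^2/(8|v_z|^2)}.$$

By (5.9), the indices with $r_z=\lambda$ contribute $O(Ne^{-\lambda^2/32})=O(1)$ to $\mathcal I(v)$. The other indices contribute $O(\sum_z(Td_z)^{-2})=O(1)$. Hence $\mathcal I(v)\le C$.

The total variation distance between $\pi$ and its shift by $dv$ is at most

$$\|\sqrt{\pi(\cdot+dv)}-\sqrt\pi\|_2\le d\sqrt{\mathcal I(v)}/2.$$

This proves (5.11).

*Step 4: the lower bound.* If $\pi(\theta)>0$, then $|H_\theta(z)|\le r_z$ for all $z$. By (5.9),

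$$|H_\theta(x)|\le H^+(x):=C\sum_z\frac{r_z}{1+T^2(x-z)^2}.$$

The $j$th derivatives of $H_\theta$ and $H^+$ are $O(\lambda T^j)$. Put $\eta=cT^{-s}/\lambda$ and $g_\theta=\eta(H^++H_\theta)\ge0$. By (2.1), $[g_\theta]_s\lesssim c$. The integral of $g_\theta$ does not depend on $\theta$. It tends to 0, by (5.10) and $\kappa<s$.

Apply Lemma 1 with $u_k\propto(1+|k+y_0|)^{-2}$, and put $f_\theta=f^\circ+g_\theta$. For $x\in[0,1]$, take $v=v_x/|v_x|$ and $\sigma_x\theta=\theta+dv$. Then

$$f_{\sigma_x\theta}(x)-f_\theta(x)=\eta d|v_x|\ge\eta d/2.$$

The function $v$ is supported in $J$, and $\int(1+|y|)|K_T-K_1|\,dy\lesssim1$. By (2.2) and Young's inequality, the $\chi^2$ distance is at most

$$\frac{C\eta^2}{V}\int(1+|y+y_0|)^2\{(K_T-K_1)*v\}^2\,dy\lesssim\frac{\eta^2}V\le\frac{c^2}n.$$

For small $c$, Theorem 1 with $S=[0,1]$ gives $R_p\gtrsim T^{-s}/\lambda$.

For the pointwise bound, use the uniform prior on the two points $\pm v_0/|v_0|$. In this step we may then take $r_z=|v_z|$ and $\lambda=2$, which gives $R_{\rm pt}\gtrsim T^{-s}$. ∎

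**Proof of Corollary 3.** If $N$ is bounded, Theorem 4 gives the rate (1.1). Otherwise, choose $T\to\infty$ along which $N(T)\to\infty$, and let $n=\lceil T^{2s}V(T)\rceil$. The upper bound in Step 1 above gives

$$R_p(n)\lesssim T^{-s}\asymp\{nN(T)\}^{-s/(2s+2\beta+1)},$$

which is of smaller order than (1.1). ∎

**Proof of Remark 4.2.** Let $\vartheta$ be odd and smooth, zero on $[-1,1]$, with $\vartheta'(t)=|t|^\nu$ for $|t|\ge2$. Define $h$ by $\hat h(t)=(1+t^2)^{-\beta/2}e^{i\vartheta(t)}$, and split $\hat h$ smoothly into pieces with $|t|\asymp2^j$.

Where $y\asymp2^{j\nu}$, van der Corput's lemma bounds the $j$th piece of $h(y)$ by $C2^{j(-\beta+(1-\nu)/2)}$. Elsewhere, repeated integration by parts bounds it by $C_k2^{j(1-\beta)}\{2^j(2^{j\nu}+|y|)\}^{-k}$ for every $k$. Summing over $j$,

$$|h(y)|\lesssim(1+|y|)^{-r},\qquad r=\frac{2\beta-1+\nu}{2\nu}>2.$$

Let $\hat g_1(t)=w(2t)$ and $g=(1+y^2)^{-r/2}*g_1^2$. Then $g\asymp(1+|y|)^{-r}$, and $\hat g$ is nonnegative and supported in $[-1,1]$. For small $c>0$, the function $g+ch$ is positive. After normalization, it is a density satisfying (D), and (Z) with $\kappa=\nu$.

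Van der Corput's lemma on the same dyadic pieces gives $\|L_T\|_\infty\lesssim T^{\beta+(1-\nu)/2}$. Hence $V(T)\lesssim T^{2\beta+1-\nu}$. The reverse inequality is (4.1). ∎
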